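\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fall}[2]{(#1)^{\underline{#2}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random fermionic Gaussian states obey all holographic entropy inequalities on average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropies given by minimal cuts of a graph, as in holography, obey infinitely many inequalities that general quantum states do not. Free fermions can violate even the first of these, the monogamy of mutual information. We consider Gaussian states of $N$ fermionic modes with a fixed spectrum, rotated by a Haar distributed element of $\mathrm{O}(2N)$. For every $N$ and every spectrum, we prove that the average entropies of all $2^N$ sets of modes are exactly the minimal cuts of one explicit graph. The proof rests on a factorisation of the derivatives of the discrete curvature of the Page curve with respect to the spectrum. The same factorisation identifies the spectra of least and greatest average bipartite mutual information at given total entropy. For a fixed number of extensive subsystems, and under a non-degeneracy condition on the limiting spectrum, the entropies of a single random state are exactly minimal cuts with probability $1-e^{-\Omega(N^2)}$. For particle number conserving rotations, in contrast, monogamy can fail on average.
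\end{abstract}

\section{Introduction}\label{sec:intro}

The average entropy of a subsystem as a function of its size, the Page curve~\cite{Page}, is a standard way of comparing ensembles of quantum states. For pure fermionic Gaussian states it was found in~\cite{LCB,BHK}, and it lies below the curve of unrestricted random states by an extensive amount. Hackl, Kieburg and Maldonado~\cite{HKM} computed it for mixed Gaussian states with an arbitrary fixed spectrum. Their ensemble is invariant under permutations of the modes. Its Page curve therefore gives the average entropy of every set of modes, and one may ask what kind of multipartite correlations these $2^N$ numbers describe.

A demanding test comes from holography. Entropies given by the Ryu--Takayanagi formula~\cite{RT} are precisely the minimal cuts of weighted graphs, and they form the holographic entropy cone~\cite{Bao}. They satisfy the monogamy of mutual information~\cite{HHM},
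\begin{equation}\label{MMI}
I_3=S_A+S_B+S_C-S_{AB}-S_{AC}-S_{BC}+S_{ABC}\leq0,
\end{equation}
and infinitely many further inequalities as the number of parties grows. Free fields and free lattice fermions provide well-known violations of~\eqref{MMI}, see~\cite{CH,Sok1}.

Unrestricted random states and random tensor networks~\cite{RTN} pass this test at large dimension, because their entropies are computed by a minimisation from the outset. Much less is known when no such formula is at hand. Iizuka, Mukherjee, Sake and Zenoni~\cite{IMSZ} observed numerically that the inequalities for up to five parties hold for groups of fermions in dense and sparse Sachdev--Ye--Kitaev (SYK) models. Grimaldi and Headrick~\cite{GH} review this and related evidence, and ask whether the inequalities belong to typical states of large systems rather than to gravity. For permutation-symmetric pure states, Czech and Shuai~\cite{CS} and Fadel and Hern\'andez-Cuenca~\cite{FH} described the Page curves generated by a family of star graphs. We know of no earlier proof of the holographic inequalities for random Gaussian states.

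Here we show that the ensemble of~\cite{HKM} passes the test exactly. At every finite size and for every spectrum, its average entropies are the minimal cuts of a graph. They thus obey all holographic inequalities, including those not yet discovered. This covers the disorder averages of the quadratic Majorana SYK model at every temperature. For a fixed number of extensive parties, the same holds for a single random state with overwhelming probability, for instance if the limiting spectrum is not a point mass. Randomness and size alone do not explain these results, since we also find number conserving ensembles whose averages violate~\eqref{MMI} extensively.

The main step is an inequality between the curvatures of the Page curve at complementary sizes. It is saturated by every maximally degenerate spectrum, so that estimates with an error term cannot prove it. Instead, we show that the derivative of the curvature with respect to one spectral parameter is a product of two positive factors. Both factors have a monotone likelihood ratio in the sense of~\cite{Karlin}, and this forces the worst spectrum to be maximally degenerate. A similar reduction to equal parameters is familiar from Hoeffding's work on independent trials~\cite{Hoeffding}.

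Sec.~\ref{sec:setting} introduces the ensemble and the cone. The curvature inequality is derived in Sec.~\ref{sec:rmt}. In Sec.~\ref{sec:finite} we construct the graph and discuss two examples, three modes and the extremal spectra at fixed entropy. Sec.~\ref{sec:large} treats individual states of large systems, and Sec.~\ref{sec:summary} lists some remaining questions.

\section{Entropies of Gaussian states and minimal cuts}\label{sec:setting}

Let mode $j\in\{1,\ldots,N\}$ carry the Majorana operators $\gamma_{2j-1},\gamma_{2j}$, with $\{\gamma_j,\gamma_l\}=\delta_{jl}$. A Gaussian state $\rho$ is determined by the real antisymmetric matrix $J_{jl}=-\ii\Tr(\rho[\gamma_j,\gamma_l])$. As in~\cite{HKM}, we fix the singular values $y=(y_1,\ldots,y_N)\in[0,1]^N$, called the spectrum, and take
\begin{equation}\label{ensemble}
J=M\,\mathrm{diag}(\ii y_1\tau_2,\ldots,\ii y_N\tau_2)\,M^T,
\end{equation}
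where $\tau_2$ is the second Pauli matrix and $M\in\mathrm{O}(2N)$ is Haar distributed. The spectrum is \emph{maximally degenerate} if all $y_j$ agree.

For a set $A$ of modes, let $J_A$ be the corresponding $2|A|\times2|A|$ principal submatrix. The von Neumann entropy of $A$ is
\begin{equation}\label{entropy}
S_A=\frac12\Tr s(\ii J_A),\qquad s(x)=-\sum_\pm\frac{1\pm x}{2}\log\frac{1\pm x}{2}=\log2-\sum_{r\geq1}\frac{x^{2r}}{2r(2r-1)}.
\end{equation}
Subsystems are always understood in this fermionic sense. For disconnected sets of Jordan--Wigner spins the entropies would be different~\cite{Sok2}. Two disjoint sets $A,B$ can, however, always be placed one after the other in a Jordan--Wigner ordering. As $\rho$ commutes with the parity, $S_A$, $S_B$ and $S_{AB}$ are then the entropies of an ordinary bipartite state. Hence subadditivity and the Araki--Lieb inequality hold,
\begin{equation}\label{SA}
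|S_A-S_B|\leq S_{AB}\leq S_A+S_B.
\end{equation}

The average $\av{S_A}$ depends only on $m=|A|$ and is denoted by $\cS_m$. We call
\begin{equation}\label{K.def}
K_m=2\cS_m-\cS_{m-1}-\cS_{m+1},\qquad 1\leq m\leq N-1,
\end{equation}
the \emph{curvature} of this sequence. It is the average mutual information of two modes conditioned on $m-1$ others.

Next, consider a finite undirected graph with non-negative edge weights and marked vertices $0,1,\ldots,L$, the terminals. Terminal $0$ is the purifier. For $X\subseteq\{1,\ldots,L\}$, let $h_X$ be the least total weight of a set of edges that separates $X$ from all other terminals. The vectors $(h_X)$ arising in this way form the \emph{holographic entropy cone} $\cC_L$. A holographic entropy inequality is a linear inequality $\cQ(h)\geq0$ that is valid on $\cC_L$.

Gluing two graphs along their terminals adds their vectors. Identifying terminals with each other groups parties together, and identifying one with the purifier discards a party. We need two further published facts.
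\begin{itemize}
\item The cone $\cC_L$ is closed, convex and polyhedral, of full dimension $2^L-1$~\cite{Bao}.
\item Every facet of $\cC_L$ is of one of two kinds~\cite{HHR}. Either it is a subadditivity $h_{\{a\}}+h_{\{a'\}}\geq h_{\{a,a'\}}$ with $0\leq a<a'\leq L$, where a set containing $0$ is replaced by its complement. Or it is \emph{superbalanced}, meaning that $\cQ$ vanishes on every graph consisting of a single edge between two terminals.
\end{itemize}
The facets of the first kind hold for every Gaussian state by~\eqref{SA}.

\section{Projections of antisymmetric matrices and the curvature of the Page curve}\label{sec:rmt}

We expand the Page curve in Schur polynomials in subsection~\ref{sec:schur}, differentiate its curvature in subsection~\ref{sec:factor}, and compare different subsystem sizes in subsection~\ref{sec:compare}. Throughout we write
\begin{equation}
n=2N,\qquad t_j=y_j^2,\qquad \partial_j=\partial/\partial t_j.
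\end{equation}
Rising and falling factorials are denoted by $(x)_p$ and $\fall{x}{p}$. We may assume $t\in[0,1)^N$, because $\cS_m$ is continuous on the closed cube.

\subsection{Expansion in Schur polynomials}\label{sec:schur}

Let $0<m<N$ and $d=N-m$. For distinct $y_j$, the singular values $x_1,\ldots,x_m\geq0$ of a block of $m$ modes have the joint density
\begin{equation}\label{jpdf}
p(x|y)=\frac{\Delta_m(x^2)}{m!\,\Delta_N(y^2)}\prod_{j=0}^{m-1}\frac{(2d+2j)!}{(2j)!\,(2d-1)!}\,
\det\begin{bmatrix}y_c^{2a-2}\\ (y_c-x_b)_+^{2d-1}\end{bmatrix}_{\substack{a=1,\ldots,d\\ b=1,\ldots,m\\ c=1,\ldots,N}},
\end{equation}
where $\Delta$ is the Vandermonde determinant and $u_+=\max(u,0)$. This is shown in~\cite[Sec.~3.1]{HKM}, building on~\cite{KFI}.

We multiply~\eqref{jpdf} by the Schur polynomial $\chi_\lambda(x^2)$ of a partition with at most $m$ parts. This replaces $\Delta_m(x^2)$ by the determinant with powers $x_b^{2(\lambda_j+m-j)}$. Andr\'eief's identity and the integral
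\[
\int_0^y x^{2q}(y-x)^{2d-1}\dd x=\frac{(2q)!\,(2d-1)!}{(2q+2d)!}\,y^{2q+2d}
\]
then give
\begin{equation}\label{schur.av}
\av{\chi_\lambda(x^2)}=\chi_\lambda(t)\prod_{j=1}^m\frac{(2m-2j+1)_{2\lambda_j}}{(2N-2j+1)_{2\lambda_j}}.
\end{equation}
By continuity, this holds for all spectra.

Only the hooks $(a|b)=(a+1,1^b)$ are needed. They satisfy~\cite[Sec.~I.3]{Macdonald}
\begin{equation}\label{hooks}
\sum_jt_j^r=\sum_{a+b=r-1}(-1)^b\chi_{(a|b)}(t),\qquad
1+(u+v)\sum_{a,b\geq0}\chi_{(a|b)}(t)u^av^b=\prod_j\frac{1+vt_j}{1-ut_j}.
\end{equation}
For a hook with $r=a+b+1$ boxes, the product in~\eqref{schur.av} is $\fall{2m+2a}{2r}/\fall{n+2a}{2r}$. This expression vanishes for $m\leq b<N$, as does $\chi_{(a|b)}(x^2)$. Inserting~\eqref{hooks} into~\eqref{entropy}, we obtain $\cS_m=m\log2-D_{2m}$ for $0\leq m\leq N$, where
\begin{equation}\label{D.def}
D_k=\sum_{a=0}^\infty\sum_{b=0}^{N-1}\frac{(-1)^b\chi_{(a|b)}(t)}{2r(2r-1)}\,\frac{\fall{k+2a}{2r}}{\fall{n+2a}{2r}},\qquad r=a+b+1.
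\end{equation}
This is a rewriting of the series in~\cite[Sec.~4.1]{HKM}.

We use~\eqref{D.def} as a definition for all integers $0\leq k\leq n$, odd ones included. The ratio of falling factorials lies in $[0,1]$, and $\chi_{(a|b)}(1,\ldots,1)$ grows polynomially in $a$. Thus the series converges locally uniformly for complex $|t_j|<1$ and may be differentiated term by term. Note that $D_0=D_1=0$.

\subsection{Factorisation of the derivatives}\label{sec:factor}

For $1\leq k\leq n-1$ put $\kappa_k=D_{k+1}-2D_k+D_{k-1}$, so that
\begin{equation}\label{K.kappa}
K_m=\kappa_{2m-1}+2\kappa_{2m}+\kappa_{2m+1}.
\end{equation}
The second difference of $\fall{k+2a}{2r}$ in $k$ is $2r(2r-1)\fall{k-1+2a}{2r-2}$. Its prefactor cancels the Taylor coefficient of the entropy, and we are left with
\begin{equation}\label{kappa.series}
\kappa_k=\frac1{n(n-1)}\sum_{a=0}^\infty\sum_{b=0}^{N-1}(-1)^b\chi_{(a|b)}(t)\,\frac{(k)_{2a}}{(n+1)_{2a}}\,\frac{\fall{k-1}{2b}}{\fall{n-2}{2b}}.
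\end{equation}
The indices $a$ and $b$ are now coupled only through the Schur polynomial. One derivative removes this coupling. To state the result, we define
\begin{equation}
P_j(z)=(1+z)^2-t_jz^2=[1+(1+y_j)z][1+(1-y_j)z],\qquad P=\prod_{j=1}^NP_j,
\end{equation}
and write $[z^l]$ for the coefficient of $z^l$.

\begin{lemma}\label{lem:factor}
For $t\in[0,1)^N$, $1\leq k\leq n-1$ and every $i$,
\begin{equation}\label{factor}
\partial_i\kappa_k=\frac1{n-k}\left([z^{k-1}]\frac{P(z)}{P_i(z)}\right)\int_0^\infty\frac{z^{k-1}(1+z)}{P_i(z)P(z)}\,\dd z>0.
\end{equation}
If $t_i>t_j$, then $\partial_i\kappa_k/\partial_j\kappa_k$ is strictly increasing in $k$.
\end{lemma}

To prove this, we differentiate the generating function in~\eqref{hooks} and find
\[
\partial_i\chi_{(a|b)}(t)=\mathsf h_a(t,t_i)\,\mathsf e_b(t_{\neq i}).
\]
Here $\mathsf h_a$ is the complete symmetric polynomial with $t_i$ repeated, and $\mathsf e_b$ is the elementary one with $t_i$ omitted. The sums over $a$ and $b$ in the derivative of~\eqref{kappa.series} therefore separate. With the Beta function $\mathrm B=\mathrm B(k,n+1-k)$ and the substitution $u=z/(1+z)$, the first sum is
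\begin{align*}
\sum_a\mathsf h_a(t,t_i)\frac{(k)_{2a}}{(n+1)_{2a}}
&=\frac1{\mathrm B}\int_0^1\frac{u^{k-1}(1-u)^{n-k}\,\dd u}{(1-t_iu^2)\prod_j(1-t_ju^2)}
=\frac1{\mathrm B}\int_0^\infty\frac{z^{k-1}(1+z)}{P_iP}\,\dd z.
\end{align*}
For the second sum we expand $P/P_i=\sum_b(-1)^b\mathsf e_b(t_{\neq i})z^{2b}(1+z)^{n-2-2b}$, which gives
\[
[z^{k-1}]\frac{P}{P_i}=\binom{n-2}{k-1}\sum_b(-1)^b\mathsf e_b(t_{\neq i})\frac{\fall{k-1}{2b}}{\fall{n-2}{2b}}.
\]
Since $n(n-1)\binom{n-2}{k-1}\mathrm B=n-k$, this is~\eqref{factor}. Both factors are positive, because all coefficients of every $P_j$ are.

Now let $t_i>t_j$, so that $P_j=P_i+(t_i-t_j)z^2$. The polynomial $W=P/(P_iP_j)=\sum_lW_lz^l$ has degree $n-4$ and only negative roots. By Newton's inequalities, $W_{l+1}/W_l$ and $W_{l+2}/W_l$ are non-increasing for $0\leq l\leq n-4$, where $W_l=0$ outside this range. The ratio of the coefficient factors in~\eqref{factor} is
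\[
\frac{[z^{k-1}]P_jW}{[z^{k-1}]P_iW}=1+\frac{(t_i-t_j)W_{k-3}}{W_{k-1}+2W_{k-2}+(1-t_i)W_{k-3}}.
\]
It equals $1$ for $k=1,2$ and is non-decreasing in $k$.

The ratio of the integrals is the mean of
\[
\frac{P_j(z)}{P_i(z)}=1+\frac{t_i-t_j}{z^{-2}+2z^{-1}+1-t_i}
\]
with respect to the probability density proportional to $z^{k-1}(1+z)/(P_jP)$. This function is bounded and strictly increasing, so that its covariance with $z$ is positive. Raising $k$ by one multiplies the weight by $z$ and hence strictly increases the mean. This proves the lemma.

\subsection{Comparison of different subsystem sizes}\label{sec:compare}

\begin{theorem}\label{thm:curv}
For every $N$ and every $y\in[0,1]^N$, the ensemble~\eqref{ensemble} satisfies
\begin{equation}\label{curv}
K_m\leq K_{m'}\qquad\text{whenever}\quad 1\leq m<m'\quad\text{and}\quad m+m'\leq N.
\end{equation}
If $m+m'=N$ and all $y_j<1$, equality holds if and only if $y$ is maximally degenerate.
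\end{theorem}

The proof has three steps. First, we show that $\kappa_k=\kappa_{n-k}$ on the diagonal $t_1=\ldots=t_N=1-c$, where $0<c\leq1$. There, every $P_j$ equals $p(z)=1+2z+cz^2$, and $1+z=p-zp'/2$. An integration by parts turns~\eqref{factor} into
\begin{equation}\label{diag}
\partial_i\kappa_k=\frac1n\left([z^{k-1}]p^{N-1}\right)\int_0^\infty\frac{z^{k-1}}{p(z)^N}\,\dd z.
\end{equation}
We have $p(z)=cz^2p(1/(cz))$. Replacing $k$ by $n-k$ therefore multiplies the coefficient in~\eqref{diag} by $c^{N-k}$ and the integral by $c^{k-N}$. Hence $\kappa_{n-k}-\kappa_k$ is constant along the diagonal, and it vanishes at $t=0$.

Second, fix $1\leq k<N$ and $0<T<1$. Let $t$ be any minimiser of $\kappa_{n-k}-\kappa_k$ on the cube $[0,T]^N$, and suppose that $t_i>t_j$ for some $i,j$. We can lower $t_i$ and raise $t_j$ without leaving the cube, so that
\[
\partial_i\kappa_{n-k}\leq\partial_i\kappa_k\qquad\text{and}\qquad\partial_j\kappa_{n-k}\geq\partial_j\kappa_k.
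\]
All four derivatives are positive. Dividing gives $\partial_i\kappa_{n-k}/\partial_j\kappa_{n-k}\leq\partial_i\kappa_k/\partial_j\kappa_k$, which contradicts Lemma~\ref{lem:factor}. Thus every minimiser lies on the diagonal, and the minimum is zero. As $T$ was arbitrary,
\begin{equation}\label{kappa.ineq}
\kappa_k\leq\kappa_{n-k}\qquad(1\leq k<N)
\end{equation}
on $[0,1)^N$, with equality exactly on the diagonal. For $m+m'=N$ we apply this to $k=2m-1,2m,2m+1$ in~\eqref{K.kappa}; the last comparison is trivial if $2m+1=N$. This yields~\eqref{curv} and its equality case. The inequality extends to $[0,1]^N$ by continuity.

Third, let $N'=m+m'<N$. The law of the block of the first $N'$ modes is invariant under conjugation by $\mathrm O(2N')$. Conditioned on its singular values, this block is again an ensemble~\eqref{ensemble}, now with $N'$ modes. Both $K_m$ and $K_{m'}$ involve at most $m'+1\leq N'$ modes. We apply the second step to the block and average over its singular values, which completes the proof.

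\section{A graph model for finite systems}\label{sec:finite}

We now convert Theorem~\ref{thm:curv} into a graph, see subsection~\ref{sec:graph}. Subsections~\ref{sec:ex1} and~\ref{sec:ex2} contain the two examples.

\subsection{Construction of the graph}\label{sec:graph}

Let $N\geq2$, $\nu=\lfloor N/2\rfloor$ and $\bar m=\min(m,N-m)$. The terminals are the $N$ modes and the purifier. We use two kinds of star graphs, both taken from~\cite{CS,FH}.

For $N/2<q\leq N$, join a new vertex to every mode with weight $1$ and to the purifier with weight $2q-N$. The minimal cut for $m$ modes is
\begin{equation}
\Psi^{(q)}_m=\min(m,2q-m).
\end{equation}
For $1\leq j\leq\nu$, join a new vertex to one mode with weight $N+1-2j$ and to all other modes with weight $1$. Gluing together the $N$ graphs of this form gives the minimal cut
\begin{equation}
\Phi^{(j)}_m=(N-\bar m)\bar m+\bar m\min(N+\bar m-2j,N-\bar m)=2\bar m\,[N-\max(\bar m,j)].
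\end{equation}

\begin{lemma}\label{lem:graph}
Let $h_0=0,h_1,\ldots,h_N$ be real numbers whose curvature $K_m=2h_m-h_{m-1}-h_{m+1}$ satisfies~\eqref{curv}. Assume also that
\begin{equation}\label{ends}
K_1\geq0\qquad\text{and}\qquad h_1+h_N-h_{N-1}\geq0.
\end{equation}
Then $h=\sum_j\alpha_j\Phi^{(j)}+\sum_q\beta_q\Psi^{(q)}$ with the non-negative weights~\eqref{beta} and~\eqref{alpha}.
\end{lemma}

We begin by removing the asymmetric part. Set
\begin{equation}\label{beta}
\beta_q=\frac{K_q-K_{N-q}}2\quad(N/2<q<N),\qquad\beta_N=\frac{h_1+h_N-h_{N-1}}2.
\end{equation}
These weights are non-negative by assumption. For $q<N$, the curvature of $\Psi^{(q)}$ is $2\delta_{mq}$ and $\Psi^{(q)}_1+\Psi^{(q)}_N-\Psi^{(q)}_{N-1}=0$, while $\Psi^{(N)}_m=m$. Therefore $g=h-\sum_q\beta_q\Psi^{(q)}$ has the curvature $K_{\bar m}$ and satisfies $g_1+g_N-g_{N-1}=0$. The sequence $g_m-g_{N-m}$ has zero curvature and zero first increment, and it is odd under $m\to N-m$. Hence $g_m=g_{N-m}$.

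The symmetric remainder is decomposed as in~\cite{CS,FH}. Define $\Lambda_0=0$ and
\begin{equation}\label{alpha}
\Lambda_m=\frac{g_m}m-\frac{g_{m+1}}{m+1}\quad(1\leq m<\nu),\qquad
\Lambda_\nu=\frac{g_\nu}{\nu(N-\nu)},\qquad\alpha_j=\frac{\Lambda_j-\Lambda_{j-1}}2.
\end{equation}
The sequences $\sum_j\alpha_j\Phi^{(j)}_m/m$ and $g_m/m$ agree at $m=\nu$, and for $m<\nu$ both drop by $\Lambda_m$ from $m$ to $m+1$. Thus $g=\sum_j\alpha_j\Phi^{(j)}$.

It remains to check that $\alpha_j\geq0$. Summation by parts gives
\[
(m+1)g_m-mg_{m+1}=\sum_{i=1}^miK_i\qquad(m\leq\nu).
\]
For $m<\nu$, this says that $2\Lambda_m$ is the mean of $K_1,\ldots,K_m$ with weights $1,\ldots,m$. For odd $N$ the same holds at $m=\nu$, since $g_{\nu+1}=g_\nu$. For even $N$ we have $g_{\nu+1}=g_\nu-K_\nu/2$, and it holds at $m=\nu$ with the last weight halved. By~\eqref{curv} and~\eqref{ends}, $0\leq K_1\leq\ldots\leq K_\nu$. These means are therefore non-negative and non-decreasing, which proves the lemma.

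For $h_m=\cS_m$, the conditions~\eqref{ends} follow from~\eqref{SA}, and~\eqref{curv} is Theorem~\ref{thm:curv}. We multiply the edge weights of the stars by $\alpha_j$ and $\beta_q$ and glue them together. For $N=1$ a single edge suffices. We have thus proved our main result.

\begin{theorem}\label{thm:main}
For every $N$ and every $y\in[0,1]^N$, the average entropies $\av{S_A}$, $A\subseteq\{1,\ldots,N\}$, of the ensemble~\eqref{ensemble} are the minimal cuts of a single graph. In particular, they obey every holographic entropy inequality for any number of disjoint sets of modes.
\end{theorem}

As the cone is closed and convex, the spectrum may itself be random. The theorem hence applies to every $\mathrm O(2N)$-invariant distribution of Gaussian states. Examples are the ground state and all Gibbs states of the quadratic SYK Hamiltonian $\ii\sum_{j<l}H_{jl}\gamma_j\gamma_l$ with independent, identically distributed centred Gaussian couplings.

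\subsection{Example 1: Three parties}\label{sec:ex1}

Split all $N\geq3$ modes into three non-empty sets. The star $\Psi^{(N-1)}$ has $I_3=-2$, and all other stars have $I_3\leq0$. Therefore
\begin{equation}
\av{I_3}\leq-(K_{N-1}-K_1)\leq0.
\end{equation}
For a maximally degenerate spectrum only the $\Phi^{(j)}$ and $\Psi^{(N)}$ occur, and they have $I_3=0$. Together with Theorem~\ref{thm:curv}, this shows that among spectra with all $y_j<1$, exactly the maximally degenerate ones saturate monogamy on average.

The average over the full orthogonal group is essential. Take $N=3$ and $y=(1,1,0)$. By~\eqref{jpdf}, the one-point functions of the singular values on $[0,1]$ are $2-6x^2+4x^3$ for one mode and $3-4x-6x^2+12x^3$ for two modes. The integrals $\int_0^1x^ls(x)\dd x$ for $l=0,1,3$ equal $\frac12$, $\frac1{12}+\frac16\log2$ and $\frac3{80}+\frac1{20}\log2$. This gives
\begin{equation}
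\av{I_3}_{\mathrm O(6)}=\frac{9\log2-7}5\approx-0.15.
\end{equation}

Now restrict $M$ to the number conserving subgroup $\mathrm U(3)$. The state has two filled orbitals and one maximally mixed orbital, the latter given by a uniformly distributed unit vector $u\in\mathbb C^3$. Then $S_A=s(1-w_A)$ with $w_A=\sum_{j\in A}|u_j|^2$. This weight has the density $2(1-w)$ for one mode and $2w$ for two, so that
\begin{equation}
\av{I_3}_{\mathrm U(3)}=\log2+6\int_0^1(2x-1)s(x)\,\dd x=3\log2-2\approx+0.08.
\end{equation}
In particular, some individual states of the ensemble~\eqref{ensemble} violate monogamy.

\subsection{Example 2: Extremal spectra at fixed entropy}\label{sec:ex2}

Lemma~\ref{lem:factor} also gives sharp bounds on the quantity studied in~\cite{HKM}, the average mutual information $\av{I_{AB}}=\cS_m+\cS_{N-m}-\cS_N$ of a bipartition. Let $\sigma_j=s(y_j)$, so that the total entropy is $\cS_N=\sum_j\sigma_j$.

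\begin{theorem}\label{thm:schur}
For all $N$ and $m$, the average entropy $\cS_m$ of the ensemble~\eqref{ensemble} is a Schur-convex function of $(\sigma_1,\ldots,\sigma_N)$. At fixed total entropy, $\av{I_{AB}}$ is therefore minimised by the maximally degenerate spectrum and maximised by the spectrum with at most one $y_j\notin\{0,1\}$.
\end{theorem}

Indeed, $D_0=D_1=0$ implies $D_{2m}=\sum_{k=1}^{n-1}(2m-k)_+\kappa_k$. In the open cube we thus have
\[
\frac{\partial\cS_m}{\partial\sigma_i}=\frac{\partial_iD_{2m}}{\partial_iD_n}=\frac{\sum_k(2m-k)_+\,\partial_i\kappa_k}{\sum_k(n-k)\,\partial_i\kappa_k}.
\]
This is the mean of the non-increasing sequence $(2m-k)_+/(n-k)$ with weights $(n-k)\partial_i\kappa_k$. If $\sigma_i<\sigma_j$, then $t_i>t_j$, and by Lemma~\ref{lem:factor} the ratio of the weights for $i$ to those for $j$ increases with $k$. Hence $\partial\cS_m/\partial\sigma_i\leq\partial\cS_m/\partial\sigma_j$. This is the Schur--Ostrowski criterion~\cite[Theorem~3.A.4]{MOA}, and continuity covers the boundary. The two spectra in the theorem give the least and the greatest element for majorisation in $[0,\log2]^N$ at fixed sum.

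\section{Individual states in the limit of large systems}\label{sec:large}

To pass from averages to individual states, we bound the fluctuations in subsection~\ref{sec:conc} and compute the curvature of the limiting Page curve in subsection~\ref{sec:free}. In subsection~\ref{sec:exact} we deduce that the superbalanced facets hold with an extensive margin. Subsection~\ref{sec:number} returns to number conserving states.

\subsection{Concentration}\label{sec:conc}

Truncate the series in~\eqref{entropy} after $r=R$. This raises $S_A$ by an amount between $0$ and $N/(4R)$. On $[-1,1]$, the derivative of the truncated series is bounded by $\ell_R=1+\log R$. By the Hoffman--Wielandt inequality, the truncated entropy is a $\sqrt{2N}\ell_R$-Lipschitz function of $M$ in the Hilbert--Schmidt norm. We may take $M\in\mathrm{SO}(2N)$, since changing the sign of one row of $M$ does not change the spectrum of any $J_A$.

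An $\ell$-Lipschitz function on $\mathrm{SO}(n)$ exceeds its mean by $u$ with probability at most $\exp[-(n-2)u^2/(24\ell^2)]$, see~\cite[Theorem~5.17]{Meckes}. For $N\geq2$ and every spectrum, we obtain
\begin{equation}\label{conc}
\mathbb P\left(|S_A-\av{S_A}|>u+\frac N{4R}\right)\leq2\exp\left(-\frac{u^2}{48\ell_R^2}\right).
\end{equation}
Choose $R=N$ and $u=10\sqrt N\ell_N$ and sum over $A$. With probability at least $1-2e^{-N}$, all $2^N$ entropies are then within $\mathcal O(\sqrt N\log N)$ of the minimal cuts in Theorem~\ref{thm:main}. With $R$ fixed instead, \eqref{conc} shows that a deviation $\varepsilon N$ has probability $e^{-\Omega(N^2)}$ for each $\varepsilon>0$.

\subsection{Curvature of the limiting Page curve}\label{sec:free}

Let the empirical distribution of the $y_j$ converge weakly to $\mu$, and let $|A|/N\to f$. The matrix $\ii J$ and the projection onto $A$ are asymptotically free~\cite{CoS}. Denote their limits by $\Gamma$ and $\Pi$ and the limiting normalised trace by $\tau$. The law of $\Gamma$ is the symmetrisation of $\mu$. Since the series~\eqref{entropy} converges uniformly,
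\begin{equation}\label{limit}
\lim_{N\to\infty}\frac{\av{S_A}}N=f\log2-\sum_{r\geq1}\frac{\phi_{2r}(f)}{2r(2r-1)},\qquad\phi_p(f)=\tau[(\Pi\Gamma)^p].
\end{equation}

For the moment, let $\Gamma$ be any bounded self-adjoint variable. Put $\psi(z)=\sum_{p\geq1}\tau(\Gamma^p)z^p$ and $\eta=\psi/(1+\psi)=\sum_{p\geq1}b_pz^p$. The $b_p$ are the Boolean cumulants, whose close relation to free compression is known from~\cite{BN}. If we write $\Gamma$ as a block operator with respect to the constant function in $L^2$ of its law, the Schur complement formula gives
\begin{equation}\label{boolean}
\Gamma=\begin{pmatrix}b_1&v^*\\ v&Y\end{pmatrix},\qquad b_p=\av{v,Y^{p-2}v}\quad(p\geq2).
\end{equation}
In particular, all $b_{2r}$ are non-negative.

The $S$-transform is multiplicative for free variables and equals $(1+z)/(f+z)$ for $\Pi$, see~\cite[Lecture~18]{NS}. Equivalently, $\sum_p\phi_pz^p=\psi(\omega)$, where $\omega=z[f+(1-f)\eta(\omega)]$. Each coefficient of this identity is polynomial in the moments of $\Gamma$, so that it also holds when $\tau(\Gamma)=0$. Lagrange inversion yields
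\[
\phi_p(f)=\frac1p[\omega^{p-1}]\,\psi'(\omega)\,[f+(1-f)\eta(\omega)]^p.
\]
We differentiate twice in $f$, use $\psi'(1-\eta)^2=\eta'$, and expand binomially,
\begin{equation}\label{phi2}
\frac{\phi_p''(f)}{p(p-1)}=\sum_{j=1}^{p-1}\frac1j\binom{p-2}{j-1}f^{p-1-j}(1-f)^{j-1}\,[\omega^p]\eta(\omega)^j.
\end{equation}

For the ensemble~\eqref{ensemble}, $\eta$ is even. Then only $j\leq r$ contributes to $\phi_{2r}''$, and each term is a non-negative multiple of $f^{2r-2j}[f(1-f)]^{j-1}$. It follows that
\begin{equation}\label{phi.mono}
\phi_{2r}''(f)\leq\phi_{2r}''(f')\qquad\text{for}\quad0\leq f\leq f',\quad f+f'\leq1.
\end{equation}
For $r=2$ we have explicitly
\begin{equation}\label{margin}
\frac{\phi_4''(f')-\phi_4''(f)}{12}=(f'-f)\left[b_4(f+f')+b_2^2(1-f-f')\right],
\end{equation}
where $b_2$ and $b_4$ are the mean and the variance of $y^2$ under $\mu$.

\subsection{A fixed number of extensive subsystems}\label{sec:exact}

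\begin{theorem}\label{thm:typical}
Fix $L$ and let $N\to\infty$ in the ensemble~\eqref{ensemble}. Suppose that the empirical distribution of the $y_j$ converges weakly to $\mu$, and that $A_1,\ldots,A_L$ are disjoint sets of modes with $|A_a|/N\to f_a>0$. Put $F=\sum_af_a$ and assume one of the following:
\begin{itemize}
\item[(a)] $\mu$ is not a point mass;
\item[(b)] $\mu\neq\delta_0$ and $F<1$;
\item[(c)] all $y_j$ equal a fixed $y_0\in[0,1]$, and the sets $A_a$ cover all modes.
\end{itemize}
Then there is a $\delta>0$ such that, for large $N$, the entropies of the unions of $A_1,\ldots,A_L$ form a vector in $\cC_L$ with probability at least $1-e^{-\delta N^2}$.
\end{theorem}

We start with cases (a) and (b). There are finitely many facets, and those of the first kind always hold. By~\eqref{conc}, it suffices to show that each superbalanced facet $\cQ$ is strictly positive on the limit~\eqref{limit}.

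For a function $\zeta$ with $\zeta(0)=0$, let $\cQ[\zeta]$ be the value of $\cQ$ on the vector $X\mapsto\zeta(\sum_{a\in X}f_a)$. Call a polynomial $\zeta$ with $\zeta(0)=0$ \emph{admissible} if
\[
-\zeta''(f)\leq-\zeta''(f')\qquad\text{for}\quad0\leq f\leq f',\quad f+f'\leq F.
\]
We claim that $\cQ[\zeta]\geq0$ for admissible $\zeta$. By continuity, we may assume that all $f_a$ are integer multiples of $\xi=F/N'$ for some $N'\geq2$. The sequence $h_m=\zeta(m\xi)$, $0\leq m\leq N'$, has the curvature
\[
K_m=-\int\zeta''(f)\,(\xi-|f-m\xi|)_+\,\dd f.
\]
Let $m<m'$ and $m+m'\leq N'$. The kernel for $m'$ minus the one for $m$ is odd about $(m+m')\xi/2\leq F/2$ and non-negative to the right of this point. Hence~\eqref{curv} holds with $N'$ in place of $N$. We can arrange~\eqref{ends} by adding multiples of $m(N'-m)$ and of $m$. These are the cuts of sums of single edges, so that they change neither~\eqref{curv} nor the value of $\cQ$. Lemma~\ref{lem:graph} and a grouping of the terminals prove the claim.

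By~\eqref{phi.mono}, every $-\phi_{2r}$ is admissible, and $\cQ$ vanishes on the linear term of~\eqref{limit}. It remains to show that $\cQ[-\phi_4]>0$. As $\cC_L$ has full dimension, there is an $h\in\cC_L$ with $\cQ(h)>0$. Assign each terminal $1,\ldots,L$ of its graph independently to party $a$ with probability $f_a/F$. Every outcome gives a vector in $\cC_L$, and the expected vector is $X\mapsto\zeta_h(\sum_{a\in X}f_a)$ with
\[
\zeta_h(f)=\sum_{Z\subseteq\{1,\ldots,L\}}h_Z\,(f/F)^{|Z|}(1-f/F)^{L-|Z|}.
\]
Keeping only the identity assignment, we find $\cQ[\zeta_h]\geq\cQ(h)\prod_a(f_a/F)>0$.

Under (a) or (b), the square bracket in~\eqref{margin} is positive at $f+f'=0$ and at $f+f'=F$. Being affine in $f+f'$, it is bounded away from zero in between. Since $\zeta_h''$ is Lipschitz on $[0,F]$, the polynomial $-\phi_4-\varepsilon\zeta_h$ is admissible for some $\varepsilon>0$. Thus $\cQ[-\phi_4]\geq\varepsilon\cQ[\zeta_h]>0$, which settles (a) and (b).

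Case (c) is trivial for $y_0=0$ or $L=1$. Otherwise we use that $\tilde S_A=S_A-|A|s(y_0)$ takes the same value on $A$ and on its complement, for every state of the ensemble~\cite[Sec.~4.3]{HKM}. We may therefore regard $\tilde S$ as a vector for $L-1$ parties with purifier $A_L$. Its facets of the first kind state that the mutual informations between the $A_a$ are non-negative, and so they hold. Its superbalanced facets take the same values on $\tilde S$ as on $S$. They hold with the stated probability by case (b), applied to $A_1,\ldots,A_{L-1}$. Then $\tilde S$ is realised by a graph with terminals $1,\ldots,L$. Joining each terminal $a$ to a new purifier with weight $|A_a|s(y_0)$ realises $S$ and completes the proof.

\subsection{Number conserving rotations}\label{sec:number}

The inequality~\eqref{phi.mono} used that the eigenvalues of $\ii J$ come in pairs $\pm y_j$. For number conserving states we have instead $S_A=\Tr s(2C_A-1)$, where $C$ is the $N\times N$ one-particle density matrix. If $C$ is rotated by a Haar distributed element of $\mathrm U(N)$, then~\eqref{limit} and~\eqref{phi2} hold with $\Gamma$ the limit of $2C-1$, whose law need not be symmetric. In particular,
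\[
\frac{\phi_4''(f)}{12}=b_4f^2+(2b_1b_3+b_2^2)f(1-f)+b_1^2b_2(1-f)^2.
\]

Let $\Gamma$ take the value $\varepsilon$ with weight $2/3$ and $0$ with weight $1/3$. By~\eqref{boolean}, $b_1=2\varepsilon/3$, $b_2=2\varepsilon^2/9$ and $b_4=2\varepsilon^4/81$. For three equal parts, $\av{I_3}/N$ tends to the third difference of~\eqref{limit} with step $1/3$. This difference vanishes for $\phi_2$ and equals $\phi_4'''(1/2)/27$ for $\phi_4$. Hence
\begin{equation}
\lim_{N\to\infty}\frac{\av{I_3}_{\mathrm U(N)}}N=\frac{b_1^2b_2-b_4}{27}+\mathcal O(\varepsilon^6)=\frac{2\varepsilon^4}{729}+\mathcal O(\varepsilon^6),
\end{equation}
which is positive for small $\varepsilon>0$.

\section{Summary and outlook}\label{sec:summary}

We have shown that the average entropies of $\mathrm O(2N)$-invariant fermionic Gaussian states are minimal cuts, at every size and for every spectrum. The graph is built from the curvature of the Page curve. The growth of the curvature up to half the system determines the stars that join the modes to each other. Its asymmetry between complementary sizes, together with the slack in the Araki--Lieb inequality, determines the stars attached to the purifier. Under the assumptions of Theorem~\ref{thm:typical}, a single large random state lies in the cone as well.

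For the question raised in~\cite{GH}, this gives a non-interacting class of typical states for which all holographic inequalities can be proved. The number conserving example shows that any general notion of typicality implying them must involve more than a large system and a large invariance group.

Several questions remain. Theorem~\ref{thm:typical} does not cover spectra that only approach maximal degeneracy when the parties fill the system, where the margin competes with the fluctuations. Nor does it cover a number of parties that grows with $N$, for which we have only the approximate statement of subsection~\ref{sec:conc}. It would also be interesting to know whether~\eqref{curv} holds for the disorder averaged Gibbs states of the interacting SYK model. By Lemma~\ref{lem:graph}, this one family of inequalities would imply all holographic inequalities for those averages, in line with the numerical findings of~\cite{IMSZ}.

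\end{document}
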